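# Quantile Averaging Dominates Least Squares in Linear Quantile Models, with an Application to Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based methods for off-policy evaluation estimate a value by fitting a quantile process and averaging it over all levels. This paper asks whether that average is more accurate than least squares on the same features. For correctly specified, regular linear quantile models, we prove that it is never less accurate to first order. Its asymptotic prediction risk is below that of least squares by at least the mean squared distance between the two estimators. We characterize the equality cases and show that the risk ratio can be of the order of the dimension $p$, even with constant conditional variance. The comparison holds whenever $p/n\to0$. Under noise with tail index $\alpha\in(1,2)$, the same untrimmed, tuning-free average attains the minimax rate $(p/n)^{1-1/\alpha}$, whereas least squares loses a factor $p^{1/\alpha-1/2}$. We use the average to build a policy evaluation method whose asymptotic projected Bellman error is never larger than that of least-squares temporal-difference learning.

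## 1 Introduction

Off-policy evaluation (OPE) uses logged transitions to predict how a new policy would perform. Its standard building block is a least-squares regression of rewards, or of Bellman targets, on state-action features.

Distributional reinforcement learning offers another building block. One fits conditional quantiles and recovers the mean by averaging them (Dabney et al., 2018). Rowland et al. (2023) found experimentally that this can improve value estimates. Kuang et al. (2026) developed the continuous version, DQPOPE, which fits an entire quantile process. They proved that its average matches the convergence rate of value-based methods. They also observed smaller errors in practice, especially with heavy-tailed rewards, and attributed this to the robustness of the check loss.

The simplest cases give no reason to expect a statistical gain. The integral of an empirical quantile function is exactly the sample mean. In a linear model with i.i.d. errors of finite variance, the average of regression quantiles is asymptotically equivalent to least squares (Zhao and Xiao, 2014). At a single level, quantile regression can be much better or much worse than least squares. We therefore ask what happens in a general quantile process model, where both the spread and the shape of the noise vary with the features. Our contributions are as follows.

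- **A Pythagorean inequality.** Let $\mu$ be the coefficient vector of the conditional mean, and let $\hat\mu_{\rm QA}$ and $\hat\mu_{\rm LS}$ be the quantile average and the least-squares estimator. In prediction norm and to first order,
$$\mathbb E|\hat\mu_{\rm QA}-\mu|^2+\mathbb E|\hat\mu_{\rm LS}-\hat\mu_{\rm QA}|^2\le \mathbb E|\hat\mu_{\rm LS}-\mu|^2 .$$
The two risks coincide only when the problem splits into separate regressions with i.i.d. errors. The familiar cases above are of this exceptional kind.

- **Minimax optimality without a variance.** We prove a finite-sample bound for the untrimmed average that needs no density assumption, and a matching lower bound. Its advantage over least squares grows polynomially with the number of features.

- **Consequences for OPE.** One quantile process regression suffices to improve least-squares temporal-difference learning (LSTD) in projected Bellman error. One version of this result allows arbitrary transitions. We also quantify the cost of drawing only one quantile level per observation.

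These results concern linear features and require the quantile model to be correct. They do not cover the training of a deep network. Earlier work is discussed in Section A.

## 2 Problem Setup and Notations

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The symbols $P_n$ and $P$ denote the sample average and the expectation. Let $t_+=\max\{t,0\}$, let $\rho_\tau(z)=\tau z+(-z)_+$ be the check loss, and put $r=\sqrt{p/n}$.

**Markov decision processes.** Consider a discounted process with factor $\gamma\in[0,1)$, a target policy $\pi$, and features $\phi(s,a)\in\mathbb R^p$. We observe $n$ i.i.d. transitions $(S,A,R,S')$ collected under a behavior policy. Set
$$X=\phi(S,A),\qquad X'=\textstyle\sum_a\pi(a\mid S')\phi(S',a).$$
The features span the constants and have a nonsingular second moment matrix. Our estimators are equivariant under changes of basis, so we take the first coordinate of $X$ to be $1$ and $\mathbb E XX^\top=I$. Then $|v|^2=\mathbb E(X^\top v)^2$, and squared coefficient error equals mean squared prediction error.

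**Off-policy evaluation.** Let $g=\mathbb E XR$ and $B=\gamma\,\mathbb E XX'^\top$. The projected Bellman residual of $\phi^\top w$ has coefficients
$$\beta(w)=w-g-Bw .$$
Thus $|\beta(w)|^2$ is the mean squared projected Bellman error. When $I-B$ is invertible, $\beta$ has a unique zero $w^*$. If the action-value function $Q^\pi$ is linear in the features, then $Q^\pi=\phi^\top w^*$.

## 3 Quantile Averaging for Off-Policy Evaluation

### 3.1 The Regression Step

Given i.i.d. pairs $(X_i,Y_i)$, let $\hat\Sigma=P_nXX^\top$ and define
$$\hat\theta(\tau)\in\arg\min_{\theta\in\mathbb R^p}P_n\rho_\tau(Y-X^\top\theta),\qquad \hat\mu_{\rm QA}=\int_0^1\hat\theta(\tau)\,d\tau,\qquad \hat\mu_{\rm LS}=\hat\Sigma^{-1}P_nXY .$$
Any jointly measurable choice of minimizers is allowed. Estimators are defined arbitrarily when a required matrix is singular. Parametric linear programming gives a piecewise constant $\hat\theta$, so the integral is a finite sum (Koenker, 2005). There is no trimming or tuning parameter.

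### 3.2 The Bellman Step

> **Algorithm 1 (Quantile-averaged LSTD).**
> 1. **Input:** transitions, target policy $\pi$, and an anchor $\tilde w\in\mathbb R^p$.
> 2. Form the responses $Y_i=R_i+\gamma X_i'^\top\tilde w$.
> 3. Compute $\hat\mu_{\rm QA}$ from the pairs $(X_i,Y_i)$.
> 4. Compute $\hat B=\gamma\hat\Sigma^{-1}P_nXX'^\top$.
> 5. **Output:** the solution $\hat w_{\rm QA}$ of $w=\hat\mu_{\rm QA}+\hat B(w-\tilde w)$.

If $\hat\mu_{\rm LS}$ replaces $\hat\mu_{\rm QA}$, the anchor cancels and the output is the LSTD estimator $\hat w_{\rm LS}$ (Bradtke and Barto, 1996). This is also the fixed point of linear fitted Q-evaluation.

Besides using linear features, the regression step differs from DQPOPE in two ways. It uses every observation at every level. It also bootstraps from a mean rather than from a sampled return, as does the pseudo-quantile method of Rowland et al. (2023). Section 4.4 explains these choices.

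## 4 Theoretical Results

The dimension and the law of $(X,Y)$ may depend on $n$. The constants in the following assumptions may not.

**Assumption 4.1 (Linear quantiles).** The response is integrable and $Y=X^\top\theta(U)$, where $U\sim{\rm Unif}(0,1)$ is independent of $X$. The map $\tau\mapsto x^\top\theta(\tau)$ is nondecreasing for every $x$ in the support of $X$. With $\mu=\int_0^1\theta$ and $\varepsilon=Y-X^\top\mu$, there are $\sigma>0$ and $\alpha>1$ such that
$$\mathbb P(|\varepsilon|>t)\le(\sigma/t)^\alpha\quad\text{for all }t>0 .$$

**Assumption 4.2 (Nondegenerate features).** For some $\kappa\ge1$ and all $v$, we have $\mathbb E|X^\top v|\ge|v|/\kappa$.

**Assumption 4.3 (Regularity).** We have $\alpha>2$ and $\|X^\top v\|_8\le\kappa|v|$ for all $v$. The curve $\theta$ is twice continuously differentiable. For every compact $\mathcal I\subset(0,1)$, there is a constant $C_{\mathcal I}$ such that
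$$|\theta'(\tau)|+|\theta''(\tau)|\le C_{\mathcal I},\qquad x^\top\theta'(\tau)\ge 1/C_{\mathcal I}$$
for all $\tau\in\mathcal I$ and all $x$ in the support of $X$.

Assumption 4.1 is the usual linear quantile process model, and it gives $\mathbb E[Y\mid X]=X^\top\mu$. Assumption 4.2 holds for every fixed feature law. It holds uniformly in $p$ for Gaussian features or independent signs, for example. Assumption 4.3 is not used in Section 4.3.

**Definition 4.4 (Split model).** The model *splits* if $\mathbb R^p$ is a direct sum of subspaces $E_1,\dots,E_k$ such that $X\in\bigcup_jE_j$ almost surely, and the conditional law of $\varepsilon$ given $X$ depends only on which $E_j$ contains $X$.

Errors independent of $X$ give $k=1$. Tabular features give $k=p$.

### 4.1 Preliminary Results

Let $\lambda_\tau=X^\top\theta'(\tau)$ be the reciprocal conditional density at level $\tau$. Its harmonic and arithmetic matrix means are
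$$M_\tau=\big(\mathbb E[XX^\top/\lambda_\tau]\big)^{-1},\qquad \bar M_\tau=\mathbb E[\lambda_\tau XX^\top].$$
The score $\zeta_\tau=\tau-\mathbf 1\{U\le\tau\}$ has covariance $\Gamma(\tau,\tau')=\min\{\tau,\tau'\}-\tau\tau'\ge0$. The influence functions of the two estimators will be
$$\xi_{\rm QA}=\int_0^1M_\tau X\zeta_\tau\,d\tau,\qquad \xi_{\rm LS}=\varepsilon X .$$
Denote their covariance matrices by $\Sigma_{\rm QA}$ and $\Sigma_{\rm LS}$.

**Lemma 4.5 (Risk decomposition).** Under Assumptions 4.1–4.3, $0\prec M_\tau\preceq\bar M_\tau$, and
$$\operatorname{tr}\Sigma_{\rm LS}-\operatorname{tr}\Sigma_{\rm QA}=\mathbb E|\xi_{\rm LS}-\xi_{\rm QA}|^2+2\iint\Gamma(\tau,\tau')\operatorname{tr}\big\{M_\tau(\bar M_{\tau'}-M_{\tau'})\big\}\,d\tau\,d\tau' . \tag{1}$$
Both terms on the right are nonnegative. The left side vanishes if and only if the model splits.

At each level, quantile regression implicitly gives more weight to features at which the response density is high. This replaces an arithmetic mean by a harmonic one. Because scores at different levels are positively correlated, the gain survives integration over the levels.

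### 4.2 Dominance under Finite Variance

**Theorem 4.6 (Pythagorean inequality).** Suppose Assumptions 4.1–4.3 hold and $p/n\to0$. Then
$$\hat\mu_{\rm QA}-\mu=P_n\xi_{\rm QA}+o_P(r),\qquad \hat\mu_{\rm LS}-\mu=P_n\xi_{\rm LS}+o_P(r), \tag{2}$$
with remainders measured in Euclidean norm. Moreover:

(i) For a fixed law, $\sqrt n(\hat\mu_{\rm QA}-\mu,\hat\mu_{\rm LS}-\mu)$ converges in distribution to a centered Gaussian pair $(W_{\rm QA},W_{\rm LS})$ satisfying
$$\mathbb E|W_{\rm QA}|^2+\mathbb E|W_{\rm LS}-W_{\rm QA}|^2\le\mathbb E|W_{\rm LS}|^2 . \tag{3}$$
Unless the model splits, $\mathbb E|W_{\rm QA}|^2<\mathbb E|W_{\rm LS}|^2$.

(ii) If $p\to\infty$, the inequality holds for the realized errors:
$$|\hat\mu_{\rm QA}-\mu|^2+|\hat\mu_{\rm LS}-\hat\mu_{\rm QA}|^2\le|\hat\mu_{\rm LS}-\mu|^2+o_P(p/n).$$

The squared error of least squares in (ii) has order $p/n$. The disagreement between the two fits is therefore a first-order lower bound on the gain from quantile averaging, and it does not involve the unknown $\mu$.

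**Remark 1.** The proof is unchanged if a bounded weight $\psi(\tau)\ge0$ is inserted in the integrals. It then compares $\int\psi\hat\theta$ with least squares on a response whose error is $\int\psi(\tau)\lambda_\tau\zeta_\tau\,d\tau$. This is the oracle response in the weighted-average quantile regression of Chetverikov et al. (2022). The inequality thus extends to expected shortfall and other spectral risk measures with bounded spectrum.

### 4.3 Minimax Rate under Infinite Variance

The next result allows atoms, gaps and asymmetry in the conditional laws.

**Theorem 4.7 (Finite-sample bound).** Suppose Assumptions 4.1 and 4.2 hold with $\alpha\ne2$. For each $\delta\in(0,1)$ there is $C=C(\kappa,\alpha,\delta)$ such that, if $n\ge Cp$, then with probability at least $1-\delta$,
$$|\hat\mu_{\rm QA}-\mu|\le\int_0^1|\hat\theta(\tau)-\theta(\tau)|\,d\tau\le C\sigma\,(p/n)^{\min\{1/2,\,1-1/\alpha\}} .$$

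**Theorem 4.8 (Lower bounds).** Let $1<\alpha<2$.

(i) There are absolute constants $\kappa,c>0$ with the following property. If $3\le p\le n$, then for every estimator $\hat\mu$ there is a law satisfying Assumptions 4.1 and 4.2 under which
$$\mathbb P\big(|\hat\mu-\mu|\ge c\sigma(p/n)^{1-1/\alpha}\big)\ge1/2 .$$

(ii) Take any features satisfying Assumption 4.2. Let $\varepsilon$ be symmetric and independent of $X$, with $\mathbb P(|\varepsilon|\ge t)\ge c_0(\sigma/t)^\alpha$ for $t\ge\sigma$. If $n\ge1024\kappa^2p$, then
$$\mathbb P\Big(|\hat\mu_{\rm LS}-\mu|\ge\frac{3\sigma}{16\kappa}\,p^{1/\alpha-1/2}\,(p/n)^{1-1/\alpha}\Big)\ge\frac{1-e^{-c_0}}4 .$$

Quantile averaging is therefore minimax optimal for every $\alpha\in(1,2)$, without knowledge of $\alpha$ or $\sigma$. Part (ii) includes Student's $t$ errors with $\alpha$ degrees of freedom. The advantage comes from sharing features across observations, since the two estimators coincide when $p=1$.

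### 4.4 Estimating the Value Function through Quantile Averaging

We consider a fixed decision process in either of two settings.

**(A) Linear reward quantiles.** The pair $(X,R)$ satisfies Assumptions 4.1–4.3, with $U$ independent of $(X,X')$. The anchor is $\tilde w=0$.

**(B) Linear target quantiles.** The pairs $(X,R+\gamma X'^\top w)$ satisfy Assumptions 4.1–4.3, with common constants, for all $w$ near $w^*$. The anchor is a consistent estimator of $w^*$ that is independent of the sample.

Setting (A) allows an arbitrary transition kernel, provided rewards and next states are drawn independently given $(S,A)$. Setting (B) is a counterpart of the completeness assumption of Kuang et al. (2026). Its linearity requirement holds, for example, when $(R,X')$ is a linear function of $X$ plus an independent noise vector scaled by a positive linear function of $X$. The anchor may be LSTD on a held-out sample whose size diverges and is $o(n)$.

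**Theorem 4.9 (Dominance over LSTD).** Suppose $\mathbb E|X'|^4<\infty$, $I-B$ is invertible, and (A) or (B) holds. Then $\sqrt n\,(\beta(\hat w_{\rm QA}),\beta(\hat w_{\rm LS}))$ converges in distribution to a centered Gaussian pair satisfying (3). The improvement is strict unless the model for $R$ in (A), or for $R+\gamma X'^\top w^*$ in (B), splits.

We now return to the two randomizations in DQPOPE. Sampling the next return adds variance to the response. With one state and one action, an exact draw raises that variance from $\operatorname{Var}R$ to $\operatorname{Var}R/(1-\gamma^2)$. Sampling the level also has a cost.

**Proposition 4.10 (One level per observation).** Fix a law satisfying Assumptions 4.1–4.3. Draw independent uniform levels $\tau_i$, and minimize $\sum_i\rho_{\tau_i}(Y_i-X_i^\top\vartheta(\tau_i))$ over curves $\vartheta$ that are constant on each of $k$ equal bins. The integral of the minimizer is $\sqrt n$-asymptotically normal about its probability limit. Its asymptotic covariance $\Sigma_k$ satisfies, for every $v$,
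$$\liminf_{k\to\infty}v^\top\Sigma_kv\ \ge\ \int_0^1\tau(1-\tau)|M_\tau v|^2d\tau\ \ge\ 2\,v^\top\Sigma_{\rm QA}v .$$
For Gaussian errors independent of $X$ and $v\ne0$, the integral is infinite.

## 5 Examples

### 5.1 Two Actions with Shared Features

Let $X=(1,x_2,\dots,x_p)$, where the $x_j$ are independent signs and $x_2$ codes the action. Take $\lambda_\tau=\ell(\tau)\{1+a(\tau)x_2\}$ with $|a|<1$. The matrix $M_\tau$ is block diagonal. On the first two coordinates, $\xi_{\rm QA}$ and $\xi_{\rm LS}$ agree. On the others, $M_\tau$ acts as multiplication by $\ell(\tau)\{1-a(\tau)^2\}$. Hence
$$\operatorname{tr}\Sigma_{\rm LS}=p\,\mathbb E\varepsilon^2,\qquad \operatorname{tr}\Sigma_{\rm QA}=2\,\mathbb E\varepsilon^2+(p-2)\operatorname{Var}\int_0^1\ell\,(1-a^2)\,\zeta_\tau\,d\tau .$$

For constant $a$, the risk ratio tends to $(1-a^2)^2/(1+a^2)$ as $p\to\infty$. With Gaussian rewards whose standard deviations differ by a factor of three between the actions, this ratio is $0.45$.

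Next take $\ell=1$ and a smooth $a$ with $a(1-\tau)=-a(\tau)$. The two error laws are mirror images, so the conditional variance is constant and inverse-variance weighting cannot improve least squares. Yet the risk ratio tends to $2/p$ as $a(\tau)\to\operatorname{sign}(\tau-1/2)$.

A gain of order $p$ is the largest possible. In any model, $M_\tau^{-1}\theta'(\tau)=\mathbb EX=(1,0,\dots,0)^\top$, so the first coordinate of $\xi_{\rm QA}$ is $\varepsilon$. Cauchy–Schwarz then gives $\operatorname{tr}\Sigma_{\rm LS}\le\kappa^4p\,\mathbb E\varepsilon^2\le\kappa^4p\operatorname{tr}\Sigma_{\rm QA}$.

### 5.2 A Single Policy Value

The dominance concerns total prediction error and does not extend to every linear functional. Let $p=2$, let the action $x_2$ be uniform on $\{0,\pm\sqrt{3/2}\}$, and let $\varepsilon$ be $1+x_2/2$ times an independent standard Gaussian. Direct calculation gives
$$\Sigma_{\rm QA}=\begin{pmatrix}1&1/2\\1/2&7/8\end{pmatrix}^2,\qquad \Sigma_{\rm LS}-\Sigma_{\rm QA}=\begin{pmatrix}0&1/16\\1/16&23/64\end{pmatrix}.$$
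For a one-step target policy with mean action $t$, the reduction in asymptotic variance is $t/8+23t^2/64$. It is negative for $-8/23<t<0$, with minimum $-1/92$.

## 6 Conclusion

In a correct linear quantile model, averaging the fitted quantile process has first-order prediction risk no larger than least squares, and strictly smaller unless the model splits. Under infinite variance it is minimax optimal, while least squares is not. The first comparison carries over to projected Bellman error.

The price is reliance on the quantile model. If only the conditional mean is linear, the quantile average can be inconsistent. We leave open whether a comparable inequality holds for learned features.

## References

Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. *JASA* 77.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* 213.

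Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS* 261.

Bradtke, S. and Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.

Cheng, Z., Peng, Y. and Zhang, Z. (2026). Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444.

Cherapanamjeri, Y., Tripuraneni, N., Bartlett, P. and Jordan, M. (2022). Optimal mean estimation without a variance. *COLT*.

Chetverikov, D., Liu, Y. and Tsyvinski, A. (2022). Weighted-average quantile regression. arXiv:2203.03032.

Dabney, W., Rowland, M., Bellemare, M. and Munos, R. (2018). Distributional reinforcement learning with quantile regression. *AAAI*.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *Ann. Statist.* 20.

Hjort, N. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

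Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26.

Koenker, R. (2005). *Quantile Regression*. Cambridge University Press.

Koenker, R. and Portnoy, S. (1987). L-estimation for linear models. *JASA* 82.

Koenker, R. and Zhao, Q. (1994). L-estimation for linear heteroscedastic models. *J. Nonparametr. Stat.* 3.

Kuang, Q., Wang, C., Jiao, Y. and Zhou, F. (2026). Distributional off-policy evaluation with deep quantile process regression. arXiv:2604.18143.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lyle, C., Bellemare, M. and Castro, P. (2019). A comparative analysis of expected and distributional reinforcement learning. *AAAI*.

Rowland, M., Tang, Y., Lyle, C., Munos, R., Bellemare, M. and Dabney, W. (2023). The statistical benefits of quantile temporal-difference learning for value estimation. *ICML*.

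Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *JASA* 115.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

Vaaler, J. (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.* 83.

Wang, K., Zhou, K., Wu, R., Kallus, N. and Sun, W. (2023). The benefits of being distributional: small-loss bounds for reinforcement learning. *NeurIPS*.

Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* 30.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* 36.

---

# SUPPLEMENTARY MATERIAL

Section A discusses related work. Sections B–F contain the proofs, and Section G states the published results they use.

In Sections B–D we translate and rescale so that $\mu=0$ and $\sigma=1$. Constants $C$ depend only on the constants in the assumptions and on any fixed level under discussion. We often treat only $\tau\le1/2$. The other half follows by replacing $(Y,U,\theta(\tau))$ with $(-Y,1-U,-\theta(1-\tau))$.

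## A Related Work

### A.1 Benefits of Distributional RL for Value Estimation

Lyle et al. (2019) identified tabular and linear settings in which distributional and expected updates give the same values. Rowland et al. (2023) studied the bias and update variance of tabular quantile learning. Wang et al. (2023) obtained small-loss bounds for likelihood-based methods, and Cheng et al. (2026) proved efficiency of tabular quantile fixed points. The estimator and the question considered here come from Section 4.3 of Kuang et al. (2026). Our result compares the two regression losses on every instance of the model.

### A.2 Averages of Regression Quantiles

Integrals of regression quantiles, and the form of their influence function in fixed dimension, are classical (Koenker and Portnoy, 1987; Gutenbrunner and Jurečková, 1992). The closest works are Koenker and Zhao (1994), on location-scale models, and Zhao and Xiao (2014), on combining levels. The efficiency bound of Zou and Yuan (2008) concerns a different estimator, with a common slope and i.i.d. errors. Belloni et al. (2019) treat growing dimension on compact sets of levels. Chetverikov et al. (2022) identify misspecification and extreme levels as the two drawbacks of integrating regression quantiles, and Section C addresses the second. To our knowledge, the decomposition (1), its equality cases and the resulting dominance are new.

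### A.3 Estimation without a Variance

The exponent $1-1/\alpha$ is familiar from robust mean estimation and regression, where no quantile model is needed (Sun et al., 2020; Cherapanamjeri et al., 2022; see also Tajdini et al., 2026). We do not claim the exponent as new, and we do not optimize the dependence on $\delta$. The content of Section 4.3 is that the unmodified quantile average attains the optimal rate, and that the quantile model does not permit a faster one.

## B Proof of Lemma 4.5

**Basic bounds.** Let $q(\tau)=\mathbb E X^\top\theta(\tau)$, the first coordinate of $\theta(\tau)$. Assumptions 4.1 and 4.2 imply, for $\tau<\tau'$,
$$|\theta(\tau')-\theta(\tau)|\le\kappa\{q(\tau')-q(\tau)\},\qquad |\theta(\tau)|\le C\min\{\tau,1-\tau\}^{-1/\alpha}. \tag{4}$$
The first bound is Assumption 4.2 applied to a nonnegative linear function. For the second, the Paley–Zygmund inequality gives $|X^\top\theta(\tau)|\ge|\theta(\tau)|/(2\kappa)$ with probability at least $1/(4\kappa^2)$. Given $X$, monotonicity gives $|Y|\ge|X^\top\theta(\tau)|$ with probability at least $\min\{\tau,1-\tau\}$. Comparison with the tail bound proves (4).

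Now add Assumption 4.3. Expanding the product shows that
$$\bar M_\tau-M_\tau=\mathbb E\big[\lambda_\tau^{-1}(\lambda_\tau X-M_\tau X)(\lambda_\tau X-M_\tau X)^\top\big]\succeq0 .$$
Cauchy–Schwarz, (4), and summation over dyadic intervals give, for $b\le1/2$,
$$\|M_\tau\|\le\|\bar M_\tau\|\le C|\theta'(\tau)|\le Cq'(\tau),\qquad \int_0^b\sqrt\tau\,q'(\tau)\,d\tau\le Cb^{1/2-1/\alpha}. \tag{5}$$
The integrals over levels below therefore converge absolutely in $L^2$, which justifies Fubini's theorem.

**The identity.** For fixed $X$, both $\varepsilon$ and $\int\lambda_\tau\zeta_\tau\,d\tau$ are centered functions of $U$ with derivative $\lambda_U$. They are therefore equal, so $\xi_{\rm LS}=\int\lambda_\tau X\zeta_\tau\,d\tau$. Independence of $U$ and $X$ gives
$$\mathbb E|\xi_{\rm QA}|^2=\iint\Gamma(\tau,\tau')\operatorname{tr}(M_\tau M_{\tau'}),\qquad \mathbb E\,\xi_{\rm QA}^\top\xi_{\rm LS}=\iint\Gamma(\tau,\tau')\operatorname{tr}(M_\tau\bar M_{\tau'}).$$
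Expanding $|\xi_{\rm QA}+(\xi_{\rm LS}-\xi_{\rm QA})|^2$ proves (1). Its last term is nonnegative because $\Gamma\ge0$ and the product of two positive semidefinite matrices has nonnegative trace.

**Equality.** By (1), the traces agree exactly when $\xi_{\rm QA}=\xi_{\rm LS}$ almost surely. Write $\xi_{\rm QA}=N(U)X$, where
$$N(u)=\int_0^1(\tau-\mathbf 1\{u\le\tau\})M_\tau\,d\tau .$$
If the traces agree, continuity in $u$ shows that, almost surely, $N(u)X=\{X^\top\theta(u)\}X$ for all $u$. Thus $X$ is a joint eigenvector of the symmetric matrices $N(u)$. Distinct joint eigenspaces are orthogonal, and they span $\mathbb R^p$ because $\mathbb EXX^\top=I$. On each of them, the conditional quantile function equals the eigenvalue function. Hence the model splits.

Conversely, suppose the model splits, and put $\Pi_j=\mathbb E[XX^\top\mathbf 1\{X\in E_j\}]$. These matrices sum to $I$, and $\Pi_j$ has range in $E_j$. Since the sum of the subspaces is direct, $\Pi_j$ is the identity on $E_j$ and vanishes on the others. On $\{X\in E_j\}$, the variable $\lambda_\tau$ equals a constant $\lambda_{\tau,j}$. So $M_\tau^{-1}=\sum_j\Pi_j/\lambda_{\tau,j}$, which gives $M_\tau X=\lambda_\tau X$ and $\xi_{\rm QA}=\xi_{\rm LS}$. ∎

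## C Proof of Theorem 4.7

### C.1 Two Maximal Inequalities

By Lemma G.1 and Chebyshev's inequality, there is an event $\mathcal E$ depending only on the features, with $\mathbb P(\mathcal E^c)\le256\kappa^2r^2$, on which
$$\tfrac3{4\kappa}|v|\le P_n|X^\top v|\le2|v|\quad\text{for all }v . \tag{6}$$
For $b\le1/2$, define
$$\Omega_b=\sup_{t\le3b/2}\ \sup_{|v|\le1}\big|P_n(\mathbf 1\{U\le t\}-t)(X^\top v)_+\big|,$$
which is positive almost surely. The process $(\mathbf 1\{U\le t\}-t)/(1-t)$ is a martingale in $t$, independent of $X$. The inner supremum divided by $1-t$ is therefore a submartingale. Doob's inequality and Lemma G.1 at $t=3b/2$ give
$$\|\Omega_b\|_2\le Cr\sqrt b . \tag{7}$$

### C.2 Intermediate Levels

Fix $\tau$, and put $e=Y-X^\top\theta(\tau)$ and $G_\tau=P_nX\zeta_\tau$. Define $h(t)=(t-|e|)_+$ when $U>\tau$, and $h(t)=(-t-|e|)_+$ when $U\le\tau$. In these two cases $e\ge0$ and $e\le0$, respectively. This gives a form of the identity of Knight (1998) that allows atoms:
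$$L_n(v):=P_n\{\rho_\tau(e-X^\top v)-\rho_\tau(e)\}=-G_\tau^\top v+P_nh(X^\top v). \tag{8}$$

**Lemma C.1.** Suppose $\mathcal E$ holds and $\Delta:=24\kappa\Omega_b\le b/4$. Then, for all $\tau\in(b/2,b]$,
$$|\hat\theta(\tau)-\theta(\tau)|\le9\kappa^2\{q(\tau+\Delta)-q(\tau-\Delta)\}.$$
Consequently, $\int_{b/2}^b|\hat\theta-\theta|\le C\Omega_bb^{-1/\alpha}$.

*Proof.* Let $v=\hat\theta(\tau)-\theta(\tau)$ and $z=\theta(\tau+\Delta)-\theta(\tau-\Delta)$. We have $X^\top z\ge0$, and $|e|\le X^\top z$ whenever $|U-\tau|\le\Delta$. Therefore
$$h(X^\top v)\ge\mathbf 1\{\tau<U\le\tau+\Delta\}(X^\top v)_++\mathbf 1\{\tau-\Delta<U\le\tau\}(-X^\top v)_+-\mathbf 1\{\tau-\Delta<U\le\tau+\Delta\}X^\top z .$$
Take sample averages and replace each indicator by the length of its interval. The three replacements cost at most $2\Omega_b|v|$, $2\Omega_b|v|$ and $2\Omega_b|z|$. Also $|G_\tau^\top v|\le2\Omega_b|v|$. By optimality, (6) and (8),
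$$0\ge L_n(v)\ge\Big(\frac{3\Delta}{4\kappa}-6\Omega_b\Big)|v|-(4\Delta+2\Omega_b)|z|=\Omega_b\big\{12|v|-(96\kappa+2)|z|\big\}.$$
Hence $|v|\le9\kappa|z|$, and (4) proves the first claim. By monotonicity,
$$\int_{b/2}^b\{q(\tau+\Delta)-q(\tau-\Delta)\}\,d\tau\le2\Delta\{q(5b/4)-q(b/4)\}.$$
The second claim now follows from (4). ∎

### C.3 Extreme Levels

Below levels of order $p/n$, we use the fitted quantile at the average feature vector, an object studied by Bassett and Koenker (1982).

**Lemma C.2.** For $b\le1/4$, we have $\mathbb E\big[\mathbf 1_{\mathcal E}\int_0^b|\hat\theta-\theta|\big]\le Cb^{1-1/\alpha}$.

*Proof.* Put $m(\tau)=P_nX^\top\hat\theta(\tau)$ and
$$\Lambda(\tau)=\min_\vartheta\big\{P_n(X^\top\vartheta-Y)_+-\tau P_nX^\top\vartheta\big\}.$$
The objective is the empirical check loss minus $\tau P_nY$, so $\hat\theta(\tau)$ attains the minimum. The function $\Lambda$ is concave, with supergradient $-m(\tau)$. Nonnegativity of the check loss and comparison with the constant fit $-t$ give
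$$-\tau P_nY\le\Lambda(\tau)\le\tau t+P_n(|Y|-t)_+\qquad(t\ge0). \tag{9}$$
Taking $t=\max_i|Y_i|$ shows that $\Lambda(0+)=0$. Thus $\Lambda(b)=-\int_0^bm$.

Taking $t=0$ in (9) gives
$$P_n(X^\top\hat\theta)_+\le\Lambda(\tau)+\tau m+P_n|Y|\le2P_n|Y|+\tau m .$$
Since $|x|=2x_+-x$,
$$0\le P_n|X^\top\hat\theta|\le4P_n|Y|-(1-2\tau)m .$$
For $\tau\le1/4$, this implies $m\le8P_n|Y|$, and then $P_n|X^\top\hat\theta|\le8P_n|Y|-m$. Integrating and using (9),
$$\int_0^bP_n|X^\top\hat\theta(\tau)|\,d\tau\le8bP_n|Y|+bt+P_n(|Y|-t)_+ .$$
With $t=b^{-1/\alpha}$, the right side has expectation at most $Cb^{1-1/\alpha}$. Apply (6) to $\hat\theta$ and (4) to $\theta$. ∎

### C.4 Summation over Levels

Fix $K\ge1$, and let $b_0$ be the power of two in $[Kr^2,2Kr^2)$. Assume $n\ge8Kp$, so that $b_0\le1/4$. Let $\mathcal G_K$ be the event that $\mathcal E$ holds and $96\kappa\Omega_b\le b$ for all dyadic $b\in(b_0,1/2]$. By (7),
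$$\mathbb P(\mathcal G_K^c)\le Cr^2+C\sum_br^2/b\le C/K .$$
For dyadic $b\in[b_0,1/2]$, Lemmas C.1 and C.2 give
$$\mathbb E\Big[\mathbf 1_{\mathcal G_K}\int_0^b|\hat\theta-\theta|\Big]\le Cb_0^{1-1/\alpha}+Cr\sum_{b_0<2^{-j}\le b}2^{-j(1/2-1/\alpha)} . \tag{10}$$
The sum is at most $Cb_0^{1/2-1/\alpha}$ if $\alpha<2$, and at most $Cb^{1/2-1/\alpha}$ if $\alpha>2$. Take $b=1/2$, choose $K$ to be a large multiple of $1/\delta$, and apply Markov's inequality. Reflection handles $\tau>1/2$. ∎

## D Proof of Theorem 4.6

*Step (i): The population loss.* Fix $\tau$ and a compact interval $\mathcal I\subset(0,1)$ containing it in its interior. Let
$$D(t)=\mathbb P(e\le t\mid X)-\tau,\qquad H^2=\int_{\mathcal I}\{X^\top\theta''(u)\}^2du .$$
Then $\mathbb E[h(t)\mid X]=\int_0^tD$ and $\|H\|_2\le C$.

For $|t|$ below a fixed constant, the lower bound on $\lambda$ gives $\tau+D(t)\in\mathcal I$ and
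$$t=X^\top\{\theta(\tau+D(t))-\theta(\tau)\}.$$
It follows that $|D(t)|\le C|t|$ and $|t-\lambda_\tau D(t)|\le H|D(t)|^{3/2}$. For larger $|t|$, use $|D|\le1$. Hence, for all $t$,
$$|D(t)|\le C|t|,\qquad |D(t)-t/\lambda_\tau|\le C(1+H)|t|^{3/2}.$$
Integration and Cauchy–Schwarz yield
$$Ph(X^\top v)=\tfrac12v^\top M_\tau^{-1}v+O(|v|^{5/2}). \tag{11}$$

*Step (ii): Linearization at one level.* Put $\hat v=\hat\theta(\tau)-\theta(\tau)$ and $v_0=M_\tau G_\tau$. By Lemma C.1 and (7), the suprema of $|\hat v|$ and $|v_0|$ over any compact set of levels are $O_P(r)$.

Let $\eta=\sqrt r$. Split $h=h_1+h_2$, where $h_1=h\mathbf 1\{|e|\le\eta\}$. Then
$$0\le h_2(t)\le(|t|-\eta)_+\le t^4/\eta^3 .$$
Fix $K$. On $|v|\le Kr$, we have $Ph_2(X^\top v)=O(r^{5/2})$. Since $\mathbb P(|e|\le\eta\mid X)\le C\eta$, Lemma G.1 gives
$$\mathbb E\sup_{|v|\le Kr}|(P_n-P)h_1(X^\top v)|\le CKr^2\sqrt\eta .$$
Set $F(v)=-G_\tau^\top v+\frac12v^\top M_\tau^{-1}v$. By (8) and (11), uniformly on $|v|\le Kr$,
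$$L_n(v)=F(v)+P_nh_2(X^\top v)+o_P(r^2). \tag{12}$$

The middle term is nonnegative, so it needs an upper bound only at $v_0$. Write
$$X_1^\top v_0=\frac1nX_1^\top M_\tau X_1\zeta_{\tau,1}+\frac1n\sum_{j\ge2}X_1^\top M_\tau X_j\zeta_{\tau,j}.$$
Since $\mathbb E|X|^8\le Cp^4$, the first term has fourth moment $O(r^8)$. Given $X_1$, the summands in the second term are independent and centered, with fourth moments at most $C|X_1|^4$. That term therefore has fourth moment $O(r^4)$. By exchangeability,
$$\mathbb EP_nh_2(X^\top v_0)\le Cr^4/\eta^3=o(r^2).$$

Now $L_n(\hat v)\le L_n(v_0)$ and (12) imply
$$\tfrac12(\hat v-v_0)^\top M_\tau^{-1}(\hat v-v_0)=F(\hat v)-F(v_0)\le o_P(r^2).$$
Since $\|M_\tau\|\le C$, we obtain $|\hat v-v_0|=o_P(r)$.

*Step (iii): Integration over levels.* Put $T_\tau=|\hat\theta(\tau)-\theta(\tau)-M_\tau G_\tau|/r$, and fix a dyadic $b$. We have shown that $T_\tau\to0$ in probability for each $\tau$, and that $\sup_{[b,1-b]}T_\tau=O_P(1)$. For every constant $K$, bounded convergence gives $\mathbb E\int_b^{1-b}\min\{T_\tau,K\}\,d\tau\to0$. Hence $\int_b^{1-b}T_\tau\,d\tau=o_P(1)$.

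For the lower tail, use (10), (5) and $\mathbb E|G_\tau|\le r\sqrt\tau$ to obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal G_K}\int_0^bT_\tau\,d\tau\Big]\le CKr^{1-2/\alpha}+Cb^{1/2-1/\alpha}.$$
The upper tail is symmetric. Let $n\to\infty$, then $b\to0$, then $K\to\infty$. This proves the first expansion in (2).

*Step (iv): Least squares.* With $\bar\xi=P_n\varepsilon X$,
$$\hat\mu_{\rm LS}-\bar\xi=\hat\Sigma^{-1}(I-\hat\Sigma)\bar\xi .$$
On $\mathcal E$, (6) gives $\|\hat\Sigma^{-1}\|\le C$. The errors are conditionally centered. Separating the first observation in $\hat\Sigma$ therefore gives
$$\mathbb E|(\hat\Sigma-I)\bar\xi|^2=\frac1n\mathbb E\big[|(\hat\Sigma-I)X_1|^2\varepsilon_1^2\big]\le\frac{\mathbb E|X|^6\varepsilon^2}{n^3}+\frac{Cp\,\mathbb E|X|^2\varepsilon^2}{n^2}.$$
Conditioning on $U$ and applying Hölder's inequality gives $\mathbb E|X|^{2j}\varepsilon^2\le Cp^j\int|\theta|^2\le Cp^j$ for $j\le3$. The right side above is thus $O(r^4)$, which completes (2).

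*Step (v): The two conclusions.* Part (i) follows from (2), the central limit theorem and Lemma 4.5.

For (ii), let $\xi$ be $\xi_{\rm QA}$, $\xi_{\rm LS}$ or their difference. Then
$$n|P_n\xi|^2=P_n|\xi|^2+\frac1n\sum_{i\ne j}\xi_i^\top\xi_j .$$
By (5) and Minkowski's inequality, $\|\operatorname{Cov}\xi\|\le C$. The last term is centered, with variance at most $2\operatorname{tr}\{(\operatorname{Cov}\xi)^2\}\le Cp$, so it is $o_P(p)$.

Next, (4) and (5) give
$$\|N(u)\|+|\theta(u)|\le C\min\{u,1-u\}^{-1/\alpha}.$$
For any fixed $a\in(2,\min\{\alpha,4\})$, it follows that $\mathbb E|\xi|^a\le Cp^{a/2}$. Thus $|\xi|^2/p$ is uniformly integrable, and the weak law gives $n|P_n\xi|^2=\mathbb E|\xi|^2+o_P(p)$. Combine this with (1) and (2). ∎

## E Proof of Theorem 4.8

*Part (i).* Let $d=p-1$. Take the subspace $E\subset\mathbb R^{2d}$ of Lemma G.2(a), and regard its elements as functions of a uniform index $J$. Choose a basis $f_1,\dots,f_d$ of $E$ that is orthonormal in $L^2(J)$. With an independent sign $\epsilon$, put
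$$X=(1,\epsilon f_1(J),\dots,\epsilon f_d(J)).$$
Then $\mathbb EXX^\top=I$. For $f\in E$, we have $\mathbb E|v_1+\epsilon f(J)|\ge\max\{|v_1|,\|f(J)\|_1\}$. So Assumption 4.2 holds with $\kappa=\sqrt2\kappa_0$.

An $L^2(J)$ ball of radius $c_1$ in $E$ has Euclidean volume at most $(c_1\sqrt{4\pi e})^d$. Choose $c_1$ so that this bound equals $e^{-d}$. By Lemma G.2(b), a maximal $c_1$-separated subset of $E\cap[-\frac12,\frac12]^{2d}$ has at least $e^d$ elements.

Set $\omega=d/(8n)$. Independently of $X$, let $W$ be standard exponential with probability $\omega$ and zero otherwise. For each $f$ in the separated set, define
$$Y=\frac\sigma6\,\omega^{-1/\alpha}\{1+\epsilon f(J)\}W .$$
The factor in braces is linear in $X$ and lies in $[1/2,3/2]$. Moreover, $\|\varepsilon\|_\alpha\le2\|Y\|_\alpha\le\sigma$. Hence Assumption 4.1 holds.

The mean coefficients are separated by $c_1\sigma\omega^{1-1/\alpha}/6$. Exponential laws with scale ratio $t\in[1/3,3]$ have Kullback–Leibler divergence $t-1-\log t\le1$. The divergence between any two sample laws is therefore at most $n\omega=d/8$. By Fano's inequality, every test among these laws has maximal error probability at least
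$$1-(d/8+\log2)/d\ge1/2 .$$
Applying this to the nearest-mean test based on $\hat\mu$ proves (i).

*Part (ii).* The event $\mathcal E\cap\{\operatorname{tr}\hat\Sigma\le4p\}$ has probability at least $1/2$. Condition on a design in this event, and put $a_i=\hat\Sigma^{-1}X_i$. Apply (6) to each column of $\hat\Sigma^{-1}$ and use Minkowski's inequality. Jensen's inequality for the eigenvalues then gives
$$\frac1n\sum_i|a_i|\ge\frac3{4\kappa}\big(\operatorname{tr}\hat\Sigma^{-2}\big)^{1/2}\ge\frac{3\sqrt p}{16\kappa}.$$
Consequently,
$$T:=\sigma\Big(\sum_i|a_i|^\alpha\Big)^{1/\alpha}\ge\frac{3\sigma}{16\kappa}\sqrt p\,n^{1/\alpha}.$$

The tail assumption gives $\sum_i\mathbb P(|a_i\varepsilon_i|\ge T)\ge c_0$. So $\max_i|a_i\varepsilon_i|\ge T$ with probability at least $1-e^{-c_0}$. Given everything except the sign of a largest term, at least one of the two equally likely signs makes $|\sum_ia_i\varepsilon_i|$ as large as that term. Since $\hat\mu_{\rm LS}-\mu=n^{-1}\sum_ia_i\varepsilon_i$, the claim follows. ∎

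## F Proof of Section 4.4

*Proof of Theorem 4.9.* Let $\bullet$ stand for QA or LS. The response $Y(w)=R+\gamma X'^\top w$ has population least-squares coefficient $g+Bw$. Write $e_\bullet(w)$ for the error of $\hat\mu_\bullet$ in estimating it. Algorithm 1 and $w^*=g+Bw^*$ give
$$(I-\hat B)(\hat w_\bullet-w^*)=e_\bullet(\tilde w)+(\hat B-B)(w^*-\tilde w).$$
Since $\hat B-B=O_P(n^{-1/2})$ and $\beta(w)=(I-B)(w-w^*)$,
$$\beta(\hat w_\bullet)=\{I+o_P(1)\}\big\{e_\bullet(\tilde w)+(\hat B-B)(w^*-\tilde w)\big\}. \tag{13}$$

In setting (A), equations (2) and (13) yield
$$\beta(\hat w_\bullet)=P_n(\xi_\bullet+\chi)+o_P(n^{-1/2}),\qquad \chi=X(\gamma X'^\top w^*-X^\top Bw^*).$$
The vector $\chi$ is centered and square integrable. Both influence functions are centered given $(X,X')$, so they are uncorrelated with $\chi$. Adding $\chi$ increases both risks by $\mathbb E|\chi|^2$ and leaves $\xi_{\rm LS}-\xi_{\rm QA}$ unchanged. Lemma 4.5 and the central limit theorem give the result.

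In setting (B), the last term of (13) is $o_P(n^{-1/2})$. Let $\theta_w$ and $\xi_\bullet(w)$ be the coefficient curve and influence function for $Y(w)$. We claim that $\xi_\bullet(w_n)\to\xi_\bullet(w^*)$ in $L^2$ for every deterministic sequence $w_n\to w^*$. For LS, this holds because $\xi_{\rm LS}(w)$ is affine in $w$.

For QA, the conditional laws of $Y(w_n)$ converge weakly, and the limiting conditional quantile function is continuous. Since the features span $\mathbb R^p$, we get $\theta_{w_n}(\tau)\to\theta_{w^*}(\tau)$ for each $\tau$. The common bound on second derivatives gives convergence of first derivatives. Dominated convergence then gives convergence of $M_\tau$. The indicators $\mathbf 1\{Y(w_n)\le X^\top\theta_{w_n}(\tau)\}$ converge almost surely, because the limiting conditional law has no atoms. The integrands defining $\xi_{\rm QA}$ thus converge in $L^2$ at each level. They are bounded in $L^2$ on compact sets of levels, and (5) controls the tails uniformly. This proves the claim.

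Theorem 4.6 allows the law to vary with $n$, so
$$e_\bullet(w_n)=P_n\xi_\bullet(w^*)+o_P(n^{-1/2})$$
along every such sequence. By conditioning, the same holds for the independent, consistent anchor. Equation (13) and Lemma 4.5 finish the proof. ∎

*Proof of Proposition 4.10.* The minimization separates over bins. Let $t_j$ be the midpoint of bin $\mathcal I_j$. Since $\rho_{\tau_i}(z)=\rho_{t_j}(z)+(\tau_i-t_j)z$, the loss increment of observation $i$ at $\theta(t_j)+v$ is
$$\mathbf 1\{\tau_i\in\mathcal I_j\}\big[-X_i^\top v\,(\tau_i-\mathbf 1\{U_i\le t_j\})+h(X_i^\top v)\big],$$
with $h$ taken at level $t_j$. The linear term is centered, its coefficient vectors are uncorrelated across bins, and each has covariance $k^{-1}\{t_j(1-t_j)+1/(12k^2)\}I$. By (11), the remainder has mean $v^\top M_{t_j}^{-1}v/(2k)+o(|v|^2)$. Its second moment is $O(|v|^3)$, because $h(t)\le|t|\mathbf 1\{|e|\le|t|\}$.

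Lemma G.3 gives asymptotic normality, with
$$\Sigma_k=\frac1k\sum_{j=1}^k\Big\{t_j(1-t_j)+\frac1{12k^2}\Big\}M_{t_j}^2 .$$
Continuity of $M_\tau$ and Fatou's lemma prove the first inequality. For the second, use $\Gamma\ge0$ and $\int_0^1\Gamma(\tau,\tau')\,d\tau'=\tau(1-\tau)/2$ to obtain
$$v^\top\Sigma_{\rm QA}v=\iint\Gamma(\tau,\tau')(M_\tau v)^\top(M_{\tau'}v)\le\frac12\int_0^1\tau(1-\tau)|M_\tau v|^2d\tau .$$

For standard Gaussian errors, with density $\varphi$ and distribution function $\Phi$, the last integral equals $|v|^2\int_{\mathbb R}\Phi(1-\Phi)/\varphi$. This is $|v|^2$ times the functional $J_2$ of Bobkov and Ledoux (2019). It diverges because $(1-\Phi(y))/\varphi(y)\sim1/y$. ∎

## G Supporting Lemmas

**Lemma G.1 (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** Let $(W_i,X_i)$ be i.i.d. Suppose $f(W,\cdot)$ is $\ell(W)$-Lipschitz and $f(W,0)=0$. Then
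$$\Big\|\sup_{|v|\le t}\big|(P_n-P)f(W,X^\top v)\big|\Big\|_2\le4t\sqrt{\mathbb E[\ell(W)^2|X|^2]/n}.$$

**Lemma G.2 (Two facts about subspaces).**

(a) (Kashin, 1977.) There is an absolute constant $\kappa_0$ such that, for every $d$, some $d$-dimensional subspace $E\subset\mathbb R^{2d}$ satisfies $\|f(J)\|_2\le\kappa_0\|f(J)\|_1$ for all $f\in E$. Here $J$ is uniform on $\{1,\dots,2d\}$.

(b) (Vaaler, 1979.) The intersection of $[-\frac12,\frac12]^N$ with any $d$-dimensional linear subspace has $d$-dimensional volume at least one.

**Lemma G.3 (Convex M-estimation; Hjort and Pollard, 1993, Theorem 2.1).** Let $W_i$ be i.i.d., and let $f(W,\cdot)$ be convex on a space of fixed dimension. Suppose
$$f(W,\theta_0+v)-f(W,\theta_0)=D(W)^\top v+h(W,v),$$
where $D$ is centered and square integrable. Suppose also that, as $v\to0$, $\mathbb Eh=\frac12v^\top Jv+o(|v|^2)$ with $J\succ0$, and $\operatorname{Var}h=o(|v|^2)$. Then a minimizer of $P_nf(W,\cdot)$ equals $\theta_0-J^{-1}P_nD+o_P(n^{-1/2})$.
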